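# Adaptive Subgradient Methods for Rare Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad pays little for rarely observed features, provided it is given the coordinates, or at least the inner product, in which they are rare. We ask what rarity means without either, and we give two algorithms whose regret is governed by the linear dependencies among the gradients.

The first is a rank-one update that needs no matrix roots. Consider linear prediction with examples in the unit ball, 1-Lipschitz convex losses, and comparators of norm at most $B$ whose predictions lie in $[-1,1]$. If the examples split into unknown groups of $n_k$ vectors of rank $r_k$, the regret is $O\big(1+\sqrt{\log(1+B)}\sum_k\sqrt{r_kn_k}\big)$. This is optimal up to a constant when all $r_k\ge2$, $B\ge2\sum_kr_k$, and the groups are large enough. Moreover, on every data set, the worst-case regret over orders, losses and stopping times is within a polylogarithmic factor and an additive constant of that of the best learner designed for that data set.

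The second algorithm handles unconstrained online convex optimization with bounded gradients and a known horizon. For every comparator, it replaces $n_k$ by the sum of the comparator's squared linearized losses on the group, at the price of a logarithmic factor and an additive term in the comparator's norm. On a whitened data set in $\mathbb R^d$, both algorithms improve by $\sqrt d$, up to logarithms, on every guarantee that sees the gradients only through their outer product matrix.

## 1 Introduction

Duchi, Hazan and Singer (2010) designed AdaGrad for data whose informative features seldom occur. If binary feature $i$ occurs $n_i$ times, the regret of the diagonal method on a box scales as $\sum_i\sqrt{n_i}$, which can be far below $\sqrt{dT}$. Their full matrix method handles an example in which the features form an unknown orthonormal basis.

Both methods recognize a rare feature by its small second moment, and this signal is fragile. Whitening the data makes all second moments equal, although it changes neither the available predictors nor how often each feature occurs. Methods that are insensitive to linear transformations exist, but their guarantees charge for every direction as though it appeared in every round.

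We show that one can have both properties. The useful notion of rarity is that most examples lie in a small subspace and only a few leave it. No invertible linear map affects this, and a learner can exploit it without identifying the subspaces.

### 1.1 The Self-Weighted Gradient Algorithm

Consider online linear prediction. In round $t$ the learner sees $z_t\in\mathbb R^d$, chooses $x_t$, and suffers $f_t(x_t)=\ell_t(\langle x_t,z_t\rangle)$ for a convex $\ell_t$. The subgradient is $g_t=c_tz_t$ for a scalar $c_t$, and the regret against $x^*$ is
$$R(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x^*)\big].$$

Full matrix AdaGrad steps along $-G_t^{-1/2}g_t$, where $G_t=\sum_{s\le t}g_sg_s^\top$. Our first algorithm steps along $-H_t^{-1}g_t$ where, apart from a small multiple of the identity,
$$H_t=H_{t-1}+\langle z_t,H_t^{-1}z_t\rangle\,g_tg_t^\top. \tag{1}$$
Each gradient is thus weighted by the novelty of its example. Solving (1) amounts to solving a scalar quadratic equation. The following is a consequence of Theorem 5.

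**Corollary 1** *Let $\|z_t\|_2\le1$ and let each $\ell_t$ be convex and 1-Lipschitz. Suppose the examples can be divided into groups, the $k$th consisting of $n_k$ vectors from a subspace of dimension $r_k$. For every $x^*$ with $\|x^*\|_2\le B$ and $\max_t|\langle x^*,z_t\rangle|\le1$, Algorithm 1 satisfies*
$$R(T)\le\frac12+5\sqrt{2\log(1+2B^2)}\,\sum_k\sqrt{r_kn_k}.$$

The algorithm is given only $B$, so the bound holds for the best grouping in hindsight. An invertible linear transformation of the data affects only $B$, which is inside a logarithm.

### 1.2 Improvement and Motivating Examples

**Sparse data in an unknown dictionary.** We revisit the power-law example of Duchi et al. Let $s_t\in[-1,1]^N$ have coordinates that are nonzero independently, with probabilities $p_i=O(i^{-2})$. The learner sees only $z_t=As_t$, where $A$ is an unknown $d\times N$ matrix scaled so that $\|z_t\|_2\le1$. Its columns need not be orthogonal or even linearly independent.

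Take 1-Lipschitz losses and a comparator that gives each hidden feature a weight in $[-1,1]$, that is, $\|A^\top x^*\|_\infty\le1$. If $J_t$ is the support of $s_t$, then $|\langle g_t,x^*\rangle|\le|J_t|$. By Proposition 2 and Theorem 7, the regret of our second algorithm is at most a logarithmic factor times $1+\|x^*\|_1+\sum_i(\sum_{t:\,i\in J_t}|J_t|^2)^{1/2}$. Independence and Jensen's inequality give
$$\mathbb E\sum_i\Big(\sum_{t:\,i\in J_t}|J_t|^2\Big)^{1/2}=O\Big(\sum_i\sqrt{Tp_i}\Big)=O(\sqrt T\log N).$$
This is the rate diagonal AdaGrad attains when it sees $s_t$ itself.

**Whitened data.** Let $k\ge2$ be even, let $d=k+1$, and let $u_0,\dots,u_k$ be an orthonormal basis. Consider the data set consisting of
$$2k^3\text{ copies of }u_0/k\qquad\text{and}\qquad 2k\text{ copies of each of }u_1,\dots,u_k. \tag{2}$$
It has $T=2k^2d$ examples, and $\sum_tz_tz_t^\top=2kI$. Every comparator with predictions in $[-1,1]$ has $\|x^*\|_2\le d$ and $\|x^*\|_1=O(\sqrt T)$. Grouping equal examples makes the sum in Corollary 1 at most $2\sqrt T$. Our two algorithms therefore have regret $O(\sqrt{T\log d})$ and $O(\sqrt T\log d)$.

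In contrast, Proposition 15 shows that mirror descent with any nondecreasing function of $G_t$ as its matrix can be forced to suffer regret $\Omega(\sqrt{dT})$ on (2). It also shows that, for a suitable basis, any valid guarantee expressed through $x^*$ and $G_T$ is at least this large.

### 1.3 Framework and Outline of Results

We write $\|x\|_H^2=\langle x,Hx\rangle$ and let $\Pi^H_{\mathcal X}$ denote projection onto $\mathcal X$ in this norm. In round $t$ the learner is given a nonempty closed convex set $\mathcal X_t$, chooses $x_t\in\mathcal X_t$, and receives a subgradient $g_t=c_tz_t$ of a convex loss $f_t$ at $x_t$. We use two settings.

In the *bounded setting*, $|c_t|\le1$, $\|z_t\|_2\le1$, and $|\langle x,z_t\rangle|\le1$ for all $x\in\mathcal X_t$. A comparator is *admissible* if it lies in every $\mathcal X_t$ and has Euclidean norm at most $B$. Linear prediction is the case in which $\mathcal X_t$ is the slab $\{x:|\langle x,z_t\rangle|\le1\}$.

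In the *unconstrained setting*, $\mathcal X_t=\mathbb R^d$, $\|g_t\|_2\le1$, and every comparator is allowed. Here $z_t$ is any vector of which $g_t$ is a multiple, and the learner does not need it.

For a set $S$ of rounds, let
$$r(S)=\dim\operatorname{span}\{z_t:t\in S\},\qquad C(S)=\sum_{t\in S}c_t^2,\qquad G(S)=\sum_{t\in S}g_tg_t^\top.$$

Section 2 builds from $r$ a quantity $\Gamma$ that plays the role of AdaGrad's sum of coordinate norms. Sections 3 and 4 prove, in the bounded and unconstrained settings respectively,
$$R(T)=O\Big(1+\sqrt{\log(1+B)}\;\Gamma(c_1,\dots,c_T)\Big),$$
$$R(T)=\tilde O\Big(1+\|x^*\|_1+\Gamma\big(\langle g_1,x^*\rangle,\dots,\langle g_T,x^*\rangle\big)\Big).$$
Section 5 contains the lower bounds.

### 1.4 Related Work

Diagonal adaptation is due to Duchi et al. (2010) and McMahan and Streeter (2010). Ross et al. (2013) and Kempka et al. (2019) made it insensitive to the scale of each coordinate, but it still depends on the coordinate axes.

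The closest algorithm to our first is that of Luo et al. (2016), from whom we take the bounded-prediction setting and the slab projection. They prove regret $\tilde O(\sqrt{dT})$ and a worst-case lower bound of $\Omega(\sqrt{dT})$. Like the online Newton step (Hazan et al., 2007) and AROW (Crammer et al., 2009), their method weights its rank-one updates without regard to novelty.

Related invariant methods appear in Koren and Livni (2017) and Kotłowski (2017). The unconstrained bounds of Cutkosky and Orabona (2018), Cutkosky (2020), and Mhammedi and Koolen (2020) have leading term $\tilde O\big((r\sum_t\langle g_t,x^*\rangle^2)^{1/2}\big)$, where $r$ is the rank of all the gradients or a log-determinant refinement of it. Cutkosky (2020) also attains, up to logarithms, the optimally tuned AdaGrad bound $(\langle x^*,G_T^{1/2}x^*\rangle\operatorname{tr}G_T^{1/2})^{1/2}$. All of these are functions of $x^*$ and $G_T$, so Proposition 15 applies to them. To our knowledge, bounds that adapt to an unknown grouping into subspaces are new.

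We borrow several tools.

- For $|c_t|=1$, Eq. (1) is a sequential form of the equation defining $\ell_4$ Lewis weights. See Cohen and Peng (2015), and Woodruff and Yasuda (2023) for online Lewis weights in sampling.
- Centering new regularization at the origin follows Fang et al. (2020).
- Our second algorithm uses the Prod update (Cesa-Bianchi et al., 2007) as a betting scheme (Orabona and Pál, 2016). Zhang et al. (2023) also run a scalar learner per dictionary element. They expand the comparator in a prescribed dictionary, whereas we expand the gradient in a dictionary of earlier gradients.
- We thin that dictionary by online row sampling (Cohen et al., 2016; Calandriello et al., 2017).

## 2 Measuring Rarity Without Coordinates

The diagonal AdaGrad bound arises by giving coordinate $i$ an inverse learning rate $s_i$ and balancing $\sum_is_i$ against $\sum_{t,i}g_{t,i}^2/s_i$. We instead give each *round* an inverse learning rate $\mu_t>0$. The rounds with $\mu_t\ge h$ then pay for the dimension they span. For $w\in\mathbb R^T$ define
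$$\hat r(\mu)=\int_0^\infty r(\{t:\mu_t\ge h\})\,dh,\qquad\Gamma(w)=\inf_{\mu>0}\sqrt{\hat r(\mu)\sum_t\frac{w_t^2}{\mu_t}}. \tag{3}$$

This is the norm that Obozinski and Bach (2012) associate with a submodular function, applied to the rank function $r$. It can be computed from the principal partition of the matroid of the $z_t$ (Fujishige, 1980), though we need only the following bounds.

**Proposition 2** *(a) For every partition $S_1,S_2,\dots$ of the rounds,*
$$\Gamma(w)\le\sum_k\Big(r(S_k)\sum_{t\in S_k}w_t^2\Big)^{1/2}.$$
*(b) If $a_1,\dots,a_N$ are any vectors and $z_t\in\operatorname{span}\{a_i:i\in J_t\}$ for all $t$, then*
$$\Gamma(w)\le\sum_i\Big(\sum_{t:\,i\in J_t}w_t^2\Big)^{1/2}.$$

**Proof:** For (a), put $\mu_t=s_k$ on $S_k$. Subadditivity of rank gives $\hat r(\mu)\le\sum_kr(S_k)s_k$. Now take $s_k^2=\sum_{t\in S_k}w_t^2/r(S_k)$.

For (b), put $\mu_t=\min_{i\in J_t}s_i$. The examples with $\mu_t\ge h$ lie in the span of the $a_i$ with $s_i\ge h$, so $\hat r(\mu)\le\sum_is_i$. Also $1/\mu_t\le\sum_{i\in J_t}1/s_i$. Now take $s_i^2=\sum_{t:\,i\in J_t}w_t^2$. In both parts, zero or infinite values are handled by a limit. ∎

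When the $z_t$ are signed coordinate vectors, $\hat r(\mu)$ is the sum over coordinates of the largest $\mu_t$ on that coordinate. Cauchy–Schwarz then shows that $\Gamma(c)$ equals AdaGrad's $\sum_i(\sum_tg_{t,i}^2)^{1/2}$.

We use two standard facts. First, for $N\succ0$ and $N'=N+gg^\top$,
$$\langle g,N'^{-1}g\rangle\le\log\det N'-\log\det N=\log\big(1+\langle g,N^{-1}g\rangle\big). \tag{4}$$
Second, for independent uniform signs $\varepsilon_t$ and fixed vectors $a_t$, the Khintchine–Kahane inequality (Latała and Oleszkiewicz, 1994) gives
$$\mathbb E\Big\|\sum_t\varepsilon_ta_t\Big\|_2\ge\Big(\tfrac12\sum_t\|a_t\|_2^2\Big)^{1/2}. \tag{5}$$

## 3 Self-Weighted Proximal Functions

This section treats the bounded setting. To see why (1) is a form of AdaGrad, take $d=1$, $z_t=1$ and $H_0=0$. Then $H_t(H_t-H_{t-1})=g_t^2$, so $H_t^2-H_{t-1}^2$ lies between $g_t^2$ and $2g_t^2$. Hence $H_t$ is within a factor $\sqrt2$ of $G_t^{1/2}$. Unlike the matrix root, however, (1) keeps its form under every invertible change of coordinates.

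---

**Algorithm 1** Self-Weighted Mirror Descent

Input: $B>0$. Initialize $\hat x_1=0$, $A_0=0$, $\delta_0=B^{-2}$, $H_0=\delta_0I$.

For $t=1,2,\dots$

1. Set $\delta_t=B^{-2}\,2^{\lceil\log_2(1+A_{t-1})\rceil}$ and $M_t=H_{t-1}+(\delta_t-\delta_{t-1})I$.
2. Play $x_t=\Pi^{M_t}_{\mathcal X_t}\big(M_t^{-1}H_{t-1}\hat x_t\big)$ and receive $g_t=c_tz_t$.
3. Set $m_t=\langle z_t,M_t^{-1}z_t\rangle$ and $\alpha_t=2c_t^2m_t\big/\big(1+\sqrt{1+4c_t^2m_t^2}\big)$.
4. Set $H_t=M_t+\alpha_tz_tz_t^\top$, $A_t=A_{t-1}+\alpha_t$, and $\hat x_{t+1}=x_t-2H_t^{-1}g_t$.

---

Let $q_t=\langle z_t,H_t^{-1}z_t\rangle=m_t/(1+\alpha_tm_t)$. Step 3 solves $\alpha_t(1+\alpha_tm_t)=c_t^2m_t$, so
$$\alpha_t=c_t^2q_t=\langle g_t,H_t^{-1}g_t\rangle,\qquad H_t=\delta_tI+\sum_{s\le t}q_sg_sg_s^\top,\qquad\alpha_tq_t\le1. \tag{6}$$
In particular $\alpha_t^2=c_t^2\alpha_tq_t\le1$, and therefore
$$A_t\le B^2\delta_t\le2(1+A_t). \tag{7}$$

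For linear prediction the total running time is $O(Td^2+d^3\log T)$. Slab projections have a closed form, inverses are maintained by the Sherman–Morrison formula, and $\delta_t$ changes at most $\lceil\log_2T\rceil$ times.

The weight $\alpha_t$ is chosen so that the growth of the proximal function and the cost of the gradient step are both controlled by the same sum $A_T$.

**Lemma 3** *For every admissible $x^*$, $R(T)\le\frac12+\frac52A_T$.*

**Proof:** The function $x\mapsto\|x-\hat x_t\|^2_{H_{t-1}}+(\delta_t-\delta_{t-1})\|x\|_2^2$ is a nonnegative quadratic with Hessian $2M_t$ and minimizer $M_t^{-1}H_{t-1}\hat x_t$. It is therefore at least the squared $M_t$-distance to that minimizer. Projection does not increase distances to points of $\mathcal X_t$, so
$$\|x^*-x_t\|^2_{M_t}\le\|x^*-\hat x_t\|^2_{H_{t-1}}+(\delta_t-\delta_{t-1})B^2.$$
Expanding the gradient step and using (6),
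$$\|x^*-\hat x_{t+1}\|^2_{H_t}=\|x^*-x_t\|^2_{M_t}+\alpha_t\langle z_t,x^*-x_t\rangle^2-4\langle g_t,x_t-x^*\rangle+4\alpha_t.$$
Here $\langle z_t,x^*-x_t\rangle^2\le4$. Summing over $t$ and using convexity and (7) gives $4R(T)\le\delta_TB^2+8A_T\le2+10A_T$. ∎

The next lemma takes the place of the doubling lemma in the analysis of AdaGrad. It holds for all subsets of rounds at once.

**Lemma 4** *Let $C(S)>0$, and suppose $q_t\ge q>0$ for all $t\in S$. Then*
$$q^2C(S)\le2D(S),\qquad\text{where } D(S)=\log\det\Big(I+\frac{2B^2}{C(S)}G(S)\Big).$$

**Proof:** Let $S'$ consist of those $t\in S$ with $\sum_{s\in S,\,s\le t}c_s^2\ge C(S)/2$. Then $C(S')\ge C(S)/2$. Put
$$N_t=\frac{C(S)}{2B^2}I+\sum_{s\in S,\,s\le t}g_sg_s^\top.$$
For $t\in S'$, (6) and (7) give $B^2\delta_t\ge A_t\ge qC(S)/2$, and hence $H_t\succeq qN_t$. It follows that
$$qc_t^2\le\langle g_t,H_t^{-1}g_t\rangle\le q^{-1}\langle g_t,N_t^{-1}g_t\rangle.$$
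Summing over $S'$ and applying (4) yields $q^2C(S)/2\le\sum_{t\in S}\langle g_t,N_t^{-1}g_t\rangle\le D(S)$. ∎

Let $L=\log(1+2B^2)$. The matrix $G(S)/C(S)$ has rank at most $r(S)$ and trace at most one, so
$$D(S)\le L\,r(S). \tag{8}$$

We now bound $A_T$. With $S_q=\{t:q_t\ge q\}$, Eq. (6) gives
$$A_T=\int_0^\infty C(S_q)\,dq. \tag{9}$$
Fix $\mu>0$ and $\theta>0$, and write $F_h=\{t:\mu_t\ge h\}$. Applying Lemma 4 and (8) to $S_q\cap F_{\theta/q}$ gives
$$C(S_q)\le C(\{t:\mu_t<\theta/q\})+\frac{2L}{q^2}\,r(F_{\theta/q}).$$
We integrate over $q$, substituting $h=\theta/q$ in the second term, and obtain
$$A_T\le\theta\sum_t\frac{c_t^2}{\mu_t}+\frac{2L}{\theta}\,\hat r(\mu).$$
Minimizing over $\theta$ and $\mu$ shows that $A_T\le2\sqrt{2L}\,\Gamma(c)$.

There is also a dimension-free bound. By (6) and (7), $\alpha_tA_t\le B^2\|g_t\|_2^2$, so $A_T^2\le2\sum_t\alpha_tA_t\le2B^2\sum_t\|g_t\|_2^2$. Together with Lemma 3, these two bounds establish the following theorem.

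**Theorem 5** *In the bounded setting, for every $T$ and every admissible $x^*$, Algorithm 1 satisfies*
$$R(T)\le\frac12+\min\Big\{5\sqrt{2L}\;\Gamma(c),\ \ 4B\Big(\sum_t\|g_t\|_2^2\Big)^{1/2}\Big\}.$$

**Proof of Corollary 1:** Combine Theorem 5 with Proposition 2(a) and $|c_t|\le1$. ∎

Exact linear dependencies are not required. Let $z_t'\ne0$ satisfy $\|z_t-z'_t\|_2\le1/B$, and let $r'$ be their rank function. Split $\mathbb R^d$ into the span of $\{z_t':t\in S\}$ and its orthogonal complement. The block of $G(S)/C(S)$ on the complement has trace at most $B^{-2}$, so Fischer's determinant inequality gives $D(S)\le Lr'(S)+2\le(L+2)r'(S)$. Theorem 5 thus holds with $\Gamma$ computed from any such perturbed examples and $L+2$ in place of $L$.

On a fixed domain, the guarantee can be made fully independent of coordinates.

**Corollary 6** *Let $\mathcal X\subset\mathbb R^d$ be an origin-symmetric convex body, and suppose $c_t=\max_{x\in\mathcal X}\langle g_t,x\rangle\le1$. Run Algorithm 1 with $\mathcal X_t=\mathcal X$ and $B=\sqrt d$, in coordinates in which the John ellipsoid of $\mathcal X$ is the unit ball. Then for all $x^*\in\mathcal X$,*
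$$R(T)\le\tfrac12+5\sqrt{2\log(1+2d)}\;\Gamma(c).$$

**Proof:** By John's theorem, $\mathcal X$ contains the unit ball and lies in the ball of radius $\sqrt d$. Hence $z_t=g_t/c_t$, taken to be zero when $g_t=0$, meets the requirements of the bounded setting. ∎

## 4 Diagonal Adaptation over Past Gradients

We now turn to the unconstrained setting, where we drop the bound on predictions and adapt to the comparator. We keep a dictionary of vectors $a$, called atoms, and let $H=\sum_aaa^\top$. Every gradient then has the expansion $g=\sum_a\langle a,H^{-1}g\rangle a$. We treat the coefficients as coordinates and run a separate scalar learner on each. When the atoms are earlier gradients, each coordinate receives only a small total squared feedback, so it behaves like a rare feature.

---

**Algorithm 2** Adaptation over Past Gradients

Input: horizon $T$. Set $\delta=\log_2(T+d)$ and $\epsilon=1/(T+d)$.

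Start with the atoms $\sqrt\delta e_1,\dots,\sqrt\delta e_d$, each with $b_a=1$, and $H_0=\delta I$. Every atom $a$ has rate $\kappa_a=\sqrt\delta/(2b_a)$ and is created with $W_a^+=W_a^-=\epsilon$.

For $t=1,\dots,T$

1. Set $\omega_{t,a}=\kappa_a(W_a^+-W_a^-)$. Play $x_t=H_{t-1}^{-1}\sum_a\omega_{t,a}\,a$ and receive $g_t$.
2. For every atom, set $\beta_{t,a}=\langle a,H_{t-1}^{-1}g_t\rangle$ and $W_a^\pm\leftarrow W_a^\pm(1\mp\kappa_a\beta_{t,a})$.
3. Set $\tau_t=\langle g_t,H_{t-1}^{-1}g_t\rangle$. Let $\pi_t=1$ (*exact version*) or $\pi_t=\max\{\tau_t,1/T\}$ (*sampled version*).
4. If $g_t\ne0$, then with probability $\pi_t$ add the atom $a=g_t/\sqrt{\pi_t}$, with $b_a=\sqrt{\tau_t/\pi_t}$. Let $H_t=\sum_aaa^\top$.

---

Note that $\tau_t\le1/\delta\le1$ and $\tau_t\le\pi_t$. A round takes $O(d^2)$ time plus $O(d)$ per atom.

**Theorem 7** *In the unconstrained setting, let $x^*\in\mathbb R^d$, $v_t=\langle g_t,x^*\rangle$, and*
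$$\Lambda=\delta+2\log\big(1+2\sqrt T(T+d)\|x^*\|_2\big).$$
*On every sequence, the exact version of Algorithm 2 satisfies*
$$R(T)\le2+\Lambda\Big(\|x^*\|_1+\frac1{\sqrt\delta}\sum_t\sqrt{\tau_t}\,|v_t|\Big)\le2+\Lambda\big(\|x^*\|_1+\Gamma(v)\big). \tag{10}$$
*The sampled version takes $O(d^2\log(T+d))$ expected time per round. If $x^*$ and the vectors $z_t$ do not depend on its coin tosses, it satisfies $\mathbb ER(T)\le2+\Lambda(\|x^*\|_1+\Gamma(\bar v))$, where $\bar v_t=(\mathbb Ev_t^2)^{1/2}$.*

The condition on the sampled version covers linear prediction with a fixed sequence of examples, since the scalars $c_t$ may depend on the coins. We first prove two lemmas. We treat the versions together, with expectations being vacuous for the exact one. Let $\chi_t$ indicate that an atom is added in round $t$.

**Lemma 8** *Let $a$ be an atom, and let $y$ be a real number determined when $a$ is created. Conditionally on the history up to its creation, with sums over the later rounds,*
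$$\mathbb E\sum_t\beta_{t,a}(\omega_{t,a}-y)\le2\epsilon+\frac{b_a|y|}{\sqrt\delta}\Big(\delta+2\log\Big(1+\frac{|y|}{\kappa_a\epsilon}\Big)\Big).$$

**Proof:** We omit the subscript $a$. From the creation of $a$ onward, $\langle a,H_t^{-1}a\rangle\le b^2$. Cauchy–Schwarz gives $|\beta_t|\le b\sqrt{\tau_t}\le b/\sqrt\delta$, so $|\kappa\beta_t|\le\frac12$.

By the Sherman–Morrison formula,
$$\langle a,H_{t-1}^{-1}a\rangle-\langle a,H_t^{-1}a\rangle=\chi_t\,\frac{\beta_t^2/\pi_t}{1+\tau_t/\pi_t}\ge\frac{\chi_t}{\pi_t}\cdot\frac{\beta_t^2}2.$$
The coin is tossed after $g_t$ is revealed. Taking expectations and telescoping therefore gives
$$\mathbb E\sum_t\beta_t^2\le2b^2. \tag{11}$$

In round $t$ the sum $W^++W^-$ decreases by $\beta_t\omega_t$. In terms of the final values, $\sum_t\beta_t\omega_t=2\epsilon-W^+-W^-$. Suppose $y\ge0$; the other case is symmetric, using $W^-$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,
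$$-\sum_t\beta_t\le\kappa\sum_t\beta_t^2+\frac1\kappa\log\frac{W^+}\epsilon.$$
We apply the inequality $s\log(W/\epsilon)-W\le s\log(1+s/\epsilon)$ with $s=y/\kappa$ and get
$$\sum_t\beta_t(\omega_t-y)\le2\epsilon+y\kappa\sum_t\beta_t^2+\frac y\kappa\log\Big(1+\frac y{\kappa\epsilon}\Big).$$
Now use (11) and $\kappa=\sqrt\delta/(2b)$. ∎

**Lemma 9** *Let $S$ be a set of rounds that does not depend on the coins, and suppose its gradients always span at most $r$ dimensions. Then $\mathbb E\sum_{t\in S}\tau_t\le\delta r$.*

**Proof:** Let $N_t=\delta I+\sum_{s\in S,\,s\le t}\chi_sg_sg_s^\top/\pi_s$, so that $N_t\preceq H_t$. By (4), in round $t\in S$ the quantity $\log_2\det N_t$ increases by at least $\chi_t\log_2(1+\tau_t/\pi_t)\ge\chi_t\tau_t/\pi_t$. Its total increase is at most $r\log_2(1+\sum_t\chi_t/\pi_t)$. By Jensen's inequality, this has expectation at most $r\log_2(1+T)\le\delta r$. ∎

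**Proof of Theorem 7:** In round $t$ we have $x^*=H_{t-1}^{-1}\sum_a\langle a,x^*\rangle a$, where the sum is over the current atoms. Hence
$$\langle g_t,x_t-x^*\rangle=\sum_a\beta_{t,a}\big(\omega_{t,a}-\langle a,x^*\rangle\big).$$
Apply Lemma 8 to each atom with $y=\langle a,x^*\rangle$. Every atom has $b_a\le1$ and $\|a\|_2\le\sqrt{\delta T}$, so $|y|/\kappa_a\le2\sqrt T\|x^*\|_2$. There are at most $T+d$ atoms, and therefore
$$\mathbb ER(T)\le2+\frac\Lambda{\sqrt\delta}\,\mathbb E\sum_ab_a|\langle a,x^*\rangle|.$$
The initial atoms contribute $\sqrt\delta\|x^*\|_1$ to the sum. Round $t$ contributes $\chi_t\sqrt{\tau_t}|v_t|/\pi_t$, whose expectation is $\mathbb E\sqrt{\tau_t}|v_t|$. This proves the first inequality in (10), and its analogue in expectation.

For any $\mu>0$, applying Lemma 9 to the sets $\{t:\mu_t\ge h\}$ and integrating over $h$ gives $\mathbb E\sum_t\mu_t\tau_t\le\delta\,\hat r(\mu)$. By Cauchy–Schwarz,
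$$\mathbb E\sum_t\sqrt{\tau_t}\,|v_t|\le\Big(\delta\,\hat r(\mu)\sum_t\bar v_t^2/\mu_t\Big)^{1/2}.$$
Taking the infimum over $\mu$ proves both regret bounds.

Finally, Lemma 9 with $r=d$ shows that the sampled version has at most $d+\mathbb E\sum_t\pi_t\le d+1+\delta d$ atoms in expectation. This gives the running time. ∎

Proposition 2(a) now yields a more explicit form.

**Corollary 10** *In the unconstrained setting, the exact version of Algorithm 2 satisfies, for every $x^*$ and every partition of the rounds,*
$$R(T)\le2+\Lambda\bigg(\|x^*\|_1+\sum_k\sqrt{r(S_k)\sum_{t\in S_k}\langle g_t,x^*\rangle^2}\bigg).$$

The partition with a single part recovers, up to logarithms, the leading term of the rank-based bounds in Section 1.4.

## 5 Lower Bounds

All results in this section concern linear prediction. We use the hinge loss $[1-yp]_+$ of a prediction $p$ on a label $y\in\{\pm1\}$. If $y$ is a fresh uniform sign, every real prediction has expected loss at least one. An admissible comparator has loss exactly $1-y\langle x^*,z\rangle$.

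### 5.1 Near-Optimality on Every Data Set

Let $Z$ be a multiset of $n\ge2$ vectors in the unit ball. An adversary presents the examples of $Z$ in any order, with any labels, and may stop at any time. Regret is measured against the best comparator that is admissible for the examples presented. Let $V(Z)$ be the minimax expected hinge regret of a learner that knows $Z$ in advance and may predict any real number.

**Theorem 11** *For every $Z$, every order and stopping time, and all convex 1-Lipschitz losses, the regret of Algorithm 1 against any admissible comparator satisfies*
$$R(T)\le6+115\,(1+L)\big(1+\sqrt{\log2n}\big)(\log n)\,V(Z).$$

The theorem assumes nothing about the structure of $Z$ and does not involve the dimension. To prove it, we extract a hard instance from any run in which $A_T$ is large.

Fix a run and a level $q>0$ with $C:=C(S_q)>0$. Put $\lambda=C/(2B^2)$, and for $U\subseteq S_q$ let
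$$N_U=\lambda I+G(U),\qquad\Phi(U)=\log\det(N_U/\lambda).$$
Call $U$ *$\beta$-flat* if $\langle z_t,N_U^{-1}z_t\rangle\le\beta$ for all $t\in U$. We find a suitable flat set by removing outliers, in the manner of Dunagan and Vempala (2004).

**Lemma 12** *For some $\beta>0$ there is a $\beta$-flat set $U\subseteq S_q$ with $\Phi(U)/\sqrt\beta\ge qC/8$.*

**Proof:** Let $\beta_j=4^jq^2$. For large $J$, the set $U_J=S_q$ is $\beta_J$-flat. For $j=J-1,\dots,0$, obtain $U_j$ from $U_{j+1}$ by deleting violating elements one at a time until the set is $\beta_j$-flat. Let $K=\max_j\Phi(U_j)/\sqrt{\beta_j}$.

By (4), deleting $t$ at stage $j$ lowers $\Phi$ by at least $\beta_jc_t^2$. Since $\Phi\ge0$,
$$C(S_q\setminus U_0)\le\sum_{j=0}^{J-1}\frac{\Phi(U_{j+1})}{\beta_j}\le\sum_{j\ge0}\frac{2^{j+1}qK}{4^jq^2}=\frac{4K}q.$$
If $C(U_0)<C/2$, this gives $K\ge qC/8$. Otherwise, Lemma 4 applied to $U_0$ gives
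$$q^2C/2\le2D(U_0)\le2\log\det\big(I+2G(U_0)/\lambda\big)\le4\Phi(U_0)\le4qK,$$
and again $K\ge qC/8$. ∎

**Lemma 13** *Every $\beta$-flat set $U\subseteq S_q$ satisfies*
$$\Phi(U)/\sqrt\beta\le2\sqrt2\,(1+L)\big(1+\sqrt{\log2n}\big)V(Z).$$

**Proof:** We may assume $U$ is nonempty. Let $h$ be the support function of the set of comparators admissible for $U$. Presenting just these examples with uniform labels $\varepsilon_t$ shows that $V(Z)\ge\mathbb Eh(\sum_{t\in U}\varepsilon_tz_t)$.

Put $\xi=\sum_{t\in U}\varepsilon_tc_tz_t$. The quantity $\mathbb Eh(\xi)$ is convex and even in each $c_t$, and $|c_t|\le1$. Hence $V(Z)\ge\mathbb Eh(\xi)$.

Write $N=N_U$ and define
$$\nu=\operatorname{tr}\big(N^{-1}G(U)\big),\qquad w=N^{-1}\xi,\qquad Y=\max\Big\{\frac{\|w\|_2}B,\ \max_{t\in U}|\langle w,z_t\rangle|\Big\}.$$
If $w\ne0$ then $w/Y$ is admissible, so always $\|N^{-1/2}\xi\|_2^2=\langle w,\xi\rangle\le Yh(\xi)$. By (5) and Cauchy–Schwarz,
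$$\nu/2\le\big(\mathbb E\|N^{-1/2}\xi\|_2\big)^2\le\mathbb EY\cdot V(Z). \tag{12}$$

We next bound $\mathbb EY$. Flatness gives $\nu\le\beta C$, so $\mathbb E\|w\|_2^2\le\nu/\lambda\le2\beta B^2$. Each $\langle w,z_t\rangle$ is a Rademacher sum with variance $\langle z_t,N^{-1}G(U)N^{-1}z_t\rangle\le\beta$. The sub-Gaussian maximal inequality therefore gives
$$\mathbb EY\le\sqrt{2\beta}\,\big(1+\sqrt{\log2n}\big).$$

Finally, each eigenvalue $x$ of $G(U)/\lambda$ lies in $[0,2B^2]$ and satisfies $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. Thus $\Phi(U)\le(1+L)\nu$. Substituting into (12) proves the lemma. ∎

**Proof of Theorem 11:** Lemmas 12 and 13 give, for every $q>0$,
$$C(S_q)\le\frac{23}q(1+L)\big(1+\sqrt{\log2n}\big)V(Z).$$
We use this in (9) for $1/n\le q\le n$. We also have $C(S_q)\le n$, and $C(S_q)\le n/q^2$ because $c_t^2q_t^2\le1$ by (6). Each of the two remaining ranges of $q$ therefore contributes at most one. Thus
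$$A_T\le2+46(1+L)\big(1+\sqrt{\log2n}\big)(\log n)V(Z),$$
and Lemma 3 completes the proof. ∎

### 5.2 Necessity of the Logarithm

As a function of the sizes and ranks of the groups, Corollary 1 is tight up to a constant. The construction is bisection with repeated random labels, as in Ben-David et al. (2009). Related adaptive designs for self-normalized martingales appear in Lattimore (2023) and Chen et al. (2026).

**Theorem 14** *Let all $r_k\ge2$, $d=\sum_kr_k$, $B\ge2d$, $J=\lfloor\log_2(B/\sqrt d)\rfloor$, and $n_k\ge r_kJ$. There is a distribution over labeled sequences in the unit ball, with $n_k$ examples from a fixed subspace of dimension $r_k$ for each $k$, on which every learner has expected hinge regret at least*
$$\frac17\sqrt J\,\sum_k\sqrt{r_kn_k}$$
*against the best admissible comparator. Here $J\ge\frac14\log_2(2B)$.*

**Proof:** The last claim follows from $B/\sqrt d\ge\sqrt{2B}\ge2$.

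Choose the subspaces mutually orthogonal, and place $m_k=\lfloor r_k/2\rfloor$ orthogonal planes in the $k$th. In each of its planes, with orthonormal basis $e,e'$, start from $\theta_0=0$. For $j=1,\dots,J$, present $b_k=\lfloor n_k/(m_kJ)\rfloor$ copies of
$$z^{(j)}=2^{j-J-1}(e-\theta_{j-1}e')$$
with independent uniform labels. Let $\xi_j$ be the sum of these labels and $\sigma_j$ its sign, with ties broken by a fair coin. Set $\theta_j=\theta_{j-1}+2^{-j}\sigma_j$. Since $|\theta_j|<1$, all examples lie in the unit ball. Fill the unused rounds with randomly labeled zero vectors.

Let the component of $x^*$ in this plane be $2^J(\theta_Je+e')$. There are at most $d/2$ planes, so $\|x^*\|_2\le2^J\sqrt d\le B$. Moreover,
$$\langle x^*,z^{(j)}\rangle=2^{j-1}(\theta_J-\theta_{j-1})=\frac12\sum_{l=j}^J2^{j-l}\sigma_l\in(-1,1),$$
so $x^*$ is admissible.

For $l>j$, the sign $\sigma_l$ has mean zero and is independent of $\xi_j$. By (5), block $j$ therefore contributes expected regret at least $\frac12\mathbb E|\xi_j|\ge\sqrt{b_k/8}$. Group $k$ has $m_kJ$ blocks, with $b_k\ge n_k/(2m_kJ)$ and $m_k\ge r_k/3$. It contributes at least $\sqrt{r_kn_kJ/48}$. ∎

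### 5.3 Limits of the Outer Product Matrix

We now justify the comparison in Section 1.2. We use the linear loss $-yp$, which differs from the hinge loss by a constant on $[-1,1]$, and take $B=d$. For the data set (2), $k^2/2\ge\sqrt{dT}/5$.

**Proposition 15** *(a) Let $\phi:[0,\infty)\to(0,\infty)$ be nondecreasing. Consider the method with $x_1=0$ and*
$$x_{t+1}=\Pi^{\phi(G_t)}_{\mathcal X_{t+1}}\big(x_t-\phi(G_t)^{-1}g_t\big).$$
*For some labels on the data set (2), its regret against an admissible comparator is at least $k^2/2$.*

*(b) Suppose an algorithm guarantees $R(T)\le\mathcal B(x^*,G_T)$ for all labeled sequences of $T=2k^2d$ examples in the unit ball and all admissible $x^*$. Then for some choice of basis in (2) and some admissible $x^*$, this guarantee is at least $k^2$ on that data set.*

Part (a) covers gradient descent ($\phi$ constant), full matrix AdaGrad ($\phi(s)=(\delta+\sqrt s)/\eta$), and Newton steps ($\phi(s)=(\delta+s)/\eta$), for all $\delta,\eta>0$. Part (b) is a statement about guarantees, and it places no restriction on the algorithm.

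**Proof:** (a) All matrices are diagonal in the basis $u_i$, so the directions evolve separately. Suppose the prediction on the $j$th copy of an example of norm $s$ is $p$, and its label is $y$. The prediction on the next copy is $p+y\eta_j$ clipped to $[-1,1]$, where $\eta_j=s^2/\phi(js^2)$.

Use alternating labels $+,-$ on the copies of each $u_i$ with $i\ge1$, and on the first $k^3$ copies of $u_0/k$. A pair that starts at prediction $p$ on copy $j$ costs the learner $\min\{1-p,\eta_j\}\ge0$ and costs every comparator zero. Give all remaining copies of $u_0/k$ the same label $y$, chosen so that $yp\le0$ on the first of them. Take $x^*=yku_0$, so that each of these rounds has regret $1-yp\ge0$.

Suppose $\phi(k)\le1$. Then $\eta_j\ge1$ on the first $k$ copies of each $u_i$ with $i\ge1$. Each of these $k^2/2$ pairs starts at $p\le0$ and costs at least one.

Suppose instead that $\phi(k)>1$. Then $\eta_j\le k^{-2}$ on the last $k^3$ copies of $u_0/k$. These rounds contribute at least $\sum_{j=0}^{k^2-1}(1-j/k^2)\ge k^2/2$.

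(b) Present each vector $e_i/\sqrt k$ exactly $2k^2$ times with uniform labels, so that $G_T=2kI$. Let $x_i^*=\pm k/\sqrt d$, with the sign of the label sum on coordinate $i$. This comparator is admissible and has norm $k$. By (5), the expected regret is at least $d\cdot\sqrt{k/d}\cdot k\ge k^2$.

Hence $\mathcal B(x^*,2kI)\ge k^2$ for some $x^*$ of norm $k$. Choose a basis with $u_0=x^*/k$. On the data set (2), $x^*$ is admissible and $G_T=2kI$. ∎

## 6 Conclusions

The benefit of rare features does not depend on knowing the features, or on an inner product that makes them orthonormal. It follows from the linear dependencies among the examples. For bounded predictions, a self-weighted rank-one update obtains this benefit and is nearly minimax on each data set when the order and stopping time are adversarial. For unconstrained problems, scalar learners attached to past gradients obtain it for every comparator.

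Two questions remain. We do not know the smallest factor that any algorithm can achieve in Theorem 11. We also do not know whether the pathwise bound (10) can be attained deterministically in $\tilde O(d^2)$ time per round.
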